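\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Xa}{\mathcal{X}}
\newcommand{\Ya}{\mathcal{Y}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Qa}{\mathcal{Q}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sN}{\mathsf{N}}

\title{Loewner monotonicity of central matrix moments\\ in normal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a centered Gaussian vector with covariance $P$, and let $C_n(P)$ be the $n$-th central matrix moment of the rank one matrix $XX^*$, with $n\geq 2$. We ask whether $C_n(P)$ increases with $P$ in the Loewner order. For circular complex vectors it does, for every $n$. For real vectors of dimension at least two it does only for $n=2$, but the failure is uniformly small. We prove that $P\leq Q$ implies $C_n(P)\leq\kappa_n\,C_n(Q)$, and we find the best constant $\kappa_n$ in closed form. It is the same in all dimensions $r\geq 2$, and it increases with $n$ from $1$ to $2/\sqrt e=1.213\ldots$ The constant can be dropped when the effective rank of $P$ is at least $4(n-1)$. We also find the best constants for the uncentered real moments.
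\end{abstract}

\section{Introduction}

Let $X$ be a centered Gaussian column vector in $\RR^r$ with a possibly singular covariance $P$. We write $P\leq Q$ when $Q-P$ is positive semidefinite, and we put
$$
\Xa:=XX',\qquad M_n(P):=\EE[\Xa^n],\qquad C_n(P):=\EE[(\Xa-P)^n].
$$
These matrices are polynomials in $P$ whose coefficients depend on the traces of its powers. The first ones are $C_1(P)=0$,
$$
C_2(P)=\tr(P)\,P+P^2,\qquad C_3(P)=\left[\tr(P)^2+\tr(P^2)\right]P+2\tr(P)\,P^2+4P^3 .
$$
Bishop and Del Moral~\cite{bdm} compute $C_n(P)$ by a non commutative binomial formula. They deduce Loewner inequalities between different moments at a fixed covariance, such as $C_n(P)\leq M_n(P)-P^n$. Here we fix the moment and vary the covariance:
\begin{center}
\emph{Does $P\leq Q$ imply $C_n(P)\leq C_n(Q)$?}
\end{center}
An inequality of this kind is needed to bound a matrix moment when one only knows an upper bound on the covariance.

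For $n=2$ the answer is yes. Add to $X$ an independent centered Gaussian vector to obtain a vector $Y$ with covariance $Q$, and set $\Ya:=YY'$. Then
\begin{equation}\label{martingale}
\EE[\,\Ya-Q\mid X\,]=\Xa-P ,
\end{equation}
and Jensen's inequality applies because the square is operator convex. Higher powers are not operator convex~\cite[Chapter V]{bhatia}. Nor can one argue term by term, since no constant $\kappa$ makes $0\leq P\leq Q$ imply $P^2\leq\kappa Q^2$, even for $2\times2$ matrices. The question is how far the trace coefficients make up for this. We answer it for every $n$ and $r$, over both $\RR$ and $\CC$.

\subsection{Statement of the main results}

For $n\geq2$ we set
$$
\kappa_n:=\frac{2(n-1)}{n}\left(\frac{2(n-1)^2}{n(2n-3)}\right)^{n-1}.
$$
Thus $\kappa_2=1$, $\kappa_3=256/243$ and $\kappa_4=2187/2000$. We denote by $\Vert P\Vert$ the largest eigenvalue of $P$.

\begin{theo}\label{theo-real}
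For real Gaussian vectors, any $r\geq1$ and any $n\geq 2$, we have
\begin{equation}\label{main}
0\leq P\leq Q\quad\Longrightarrow\quad 0\leq C_n(P)\leq\kappa_n\,C_n(Q).
\end{equation}
For each $r\geq2$ and each $n\geq 2$ the constant $\kappa_n$ is the smallest possible. The sequence $\kappa_n$ increases to $2/\sqrt e$. Moreover,
\begin{equation}\label{main-rank}
0\leq P\leq Q\quad\mbox{and}\quad\tr(P)\geq4(n-1)\Vert P\Vert\quad\Longrightarrow\quad C_n(P)\leq C_n(Q).
\end{equation}
\end{theo}

The proof occupies section~\ref{sec-real}, with three lemmas on coefficients proved in the appendix. The last assertion puts no condition on the effective rank of $Q$.

Since the constants are bounded, (\ref{main}) can be summed over $n$. For instance, if $0\leq P\leq Q$, $t\geq0$ and $2t\Vert Q\Vert<1$, the exponential series converge absolutely and give
$$
\EE\big[e^{t(\Xa-P)}\big]-I\leq\frac{2}{\sqrt e}\left(\EE\big[e^{t(\Ya-Q)}\big]-I\right).
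$$

Now let $X$ be a circular complex Gaussian vector in $\CC^r$ with $\EE[XX^*]=P$, and set $C_n^{\CC}(P):=\EE[(XX^*-P)^n]$. In this case no constant is needed.

\begin{theo}\label{theo-complex}
For any $r,n\geq1$ there is a positive linear map $\Phi_n$, from operators on $(\CC^r)^{\otimes n}$ to operators on $\CC^r$, such that $C_n^{\CC}(P)=\Phi_n(P^{\otimes n})$. In particular, for all Hermitian $P,H\geq0$,
$$
0\leq C_n^{\CC}(P)\leq C_n^{\CC}(P)+C_n^{\CC}(H)\leq C_n^{\CC}(P+H).
$$
\end{theo}

This is proved in section~\ref{sec-complex}. Our method also settles the simpler case of uncentered real moments, where monotonicity already fails at $n=2$. The proof is in section~\ref{sec-raw}.

\begin{prop}\label{prop-raw}
For real Gaussian vectors and $n\geq2$, the relation $0\leq P\leq Q$ implies
$$
M_n(P)\leq2\left(1-\frac1{2n}\right)^n M_n(Q).
$$
For each $r\geq2$ this constant is the smallest possible.
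\end{prop}

\subsection{Some notation}

We use formal power series in the eigenvalues $p=(p_1,\dots,p_r)$ of $P$. For a series $f$, we let $f^{(m)}$ be its homogeneous part of degree $m$. For $k\in\NN^r$ we set $|k|:=\sum_ik_i$ and
$$
f[k]:=\partial_1^{k_1}\cdots\partial_r^{k_r}f(0),\qquad\mbox{so that}\qquad (p_if)[k]=k_i\,f[k-e_i].
$$
Here $e_i$ is the $i$-th unit vector, and terms with a negative index are zero. We write $f\preceq g$ when $f[k]\leq g[k]$ for all $k$.

The coefficients of a series may be polynomials in an auxiliary variable $s$. We put
$$
\sigma:=s-1,\qquad \xi:=2s-1=1+2\sigma,\qquad \La(f):=\int_0^\infty f\,e^{-s}\,ds ,
$$
where $\La$ acts coefficient by coefficient. Integration by parts gives
\begin{equation}\label{ibp}
\La(f)=f|_{s=0}+\La(\partial_sf).
\end{equation}
Hence $d_a:=\La(\sigma^a)$ satisfies $d_a=a\,d_{a-1}+(-1)^a$. These are the derangement numbers $1,0,1,2,9,\dots$, and $d_a\geq1$ for $a\neq1$.

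A series is \emph{$\sigma$-positive} if its coefficients are polynomials in $\sigma$ with non negative coefficients. Sums and products of such series are $\sigma$-positive, and $\La(f)\succeq0$ whenever $f$ is $\sigma$-positive.

The basic series are
$$
A_i:=\frac1{1+p_i},\qquad B_i:=\frac1{1-\xi p_i},\qquad
D:=\prod_l\left(\frac{B_l}{A_l}\right)^{1/2}=\prod_l\frac{1+p_l}{\sqrt{1-2\sigma p_l-\xi p_l^2}} .
$$
Note that $D=1$ at $s=0$. The formulae show that
\begin{equation}\label{positive}
B_i-1,\quad D,\quad A_iD\quad\mbox{and}\quad A_iA_jD\ \ (i\neq j)\quad\mbox{are $\sigma$-positive.}
\end{equation}
From them we build
$$
Z:=\La(D),\qquad \Psi:=\La\left(\frac{D-1}{s}\right)-\sum_l\log(1+p_l),\qquad R_i:=A_iZ,
$$
$$
N_i:=A_i\left(1+\La\big((\xi B_i-1)D\big)\right),\qquad \nu_{ij}:=\frac{N_i-N_j}{p_i-p_j}\quad(i\neq j).
$$
These definitions make sense for any number of variables, and adding a variable leaves the existing coefficients unchanged. We sometimes use one spare variable $p_0$.

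\section{Some preliminary results}

\subsection{A generating series}

\begin{lem}\label{lem-series}
For $P=\diag(p)$ and $n\geq1$ we have $C_n(P)=\diag\big(p_i\,\partial_i\Psi^{(n)}\big)$. Moreover,
\begin{align}
\partial_i\Psi&=Z-1+p_iN_i,\label{I1}\\
N_i&=2\,\partial_iZ-\partial_i\Psi-R_i,\label{I2}\\
Z&=1+\sum_lp_l\,\La(B_lD)=1+\sum_lp_l+\sum_lp_l(1+p_l)\,\partial_l\Psi .\label{I3}
\end{align}
\end{lem}

\begin{proof}
We have $\partial_iD=\frac12(A_i+\xi B_i)D=sA_iB_iD$. Therefore
\begin{equation}\label{dPsi}
\partial_i\Psi=A_i\big(\La(B_iD)-1\big),\qquad 2\,\partial_iZ=A_i\,\La\big((1+\xi)B_iD\big).
\end{equation}
This gives (\ref{I2}). It also gives (\ref{I1}), because $\xi p_iB_i=B_i-1$ and $p_iA_i=1-A_i$. Formula (\ref{I3}) follows from (\ref{ibp}) and $\partial_sD=\sum_lp_lB_lD$.

Write $X_i=\sqrt{p_i}\,g_i$ with independent standard normal variables $g_i$, and let $A:=\diag(A_i)$. The Sherman--Morrison formula gives the identity of formal series
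$$
\sum_{n\geq0}(\Xa-P)^n=A+\frac{AXX'A}{1-X'AX}=A+\La\left(AXX'A\,e^{sX'AX}\right).
$$
Since $1-2sp_lA_l=A_l/B_l$, we have $\EE\big[X_iX_je^{sX'AX}\big]=1_{i=j}\,p_i\,(B_i/A_i)\,D$. So $\sum_nC_n(P)$ is diagonal, with entries $A_i+p_iA_i\La(B_iD)=1+p_i\partial_i\Psi$.
\end{proof}

From now on $n=m+1\geq2$. By (\ref{I1}) and orthogonal invariance,
\begin{equation}\label{decomposition}
C_n(P)=\sZ(P)\,P+P\,\sN(P)\,P,
\end{equation}
where $\sZ(P):=Z^{(m)}(p)$, and $\sN(P):=\diag\big(N_i^{(m-1)}(p)\big)$ in an eigenbasis of $P$. By the definition of $N_i$, the matrix $\sN(P)$ is a polynomial in $P$ whose coefficients are polynomials in the traces $\tr(P^a)$.

We denote by $d\sN(H)$ the derivative of $\sN$ in the direction $H$. At $P=\diag(p)$ we have $\nabla\sZ=\diag\big(\partial_iZ^{(m)}\big)$ and, for $h,w\in\RR^r$,
\begin{equation}\label{derivative}
w'\,d\sN(hh')\,w=\sum_{i\neq j}\nu_{ij}^{(m-2)}\,w_ih_iw_jh_j+\sum_{i,j}\partial_jN_i^{(m-1)}\,w_i^2h_j^2 .
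\end{equation}
Indeed, the diagonal part of $H=hh'$ keeps $P$ diagonal and produces the second sum. To first order, the off-diagonal part leaves the traces unchanged and changes $(P^a)_{ij}$ by $H_{ij}(p_i^a-p_j^a)/(p_i-p_j)$. This produces the first sum.

\subsection{A comparison principle}

The next proposition turns three local inequalities into a global one. Its proof uses an auxiliary monotone function, in the spirit of Burkholder's method~\cite{osekowski}.

\begin{prop}\label{prop-comparison}
Let $m\geq1$, $\vartheta\geq1$ and $\rho:=m\vartheta$. Let $\sZ$ and $\sN$ be any $C^1$ maps on the positive definite matrices, with positive and positive definite values respectively. Assume that at every $P$, and for all $h,w\in\RR^r$,
\begin{equation}\label{hyp}
\sN\leq\vartheta\,\nabla\sZ,\qquad P\sN P\leq\rho\,\sZ P,\qquad w'\,d\sN(hh')\,w\geq\frac{m-1}{\rho}\,\frac{(h'\sN w)^2}{\sZ}.
\end{equation}
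Then the map $F(P):=\sZ(P)P+P\sN(P)P$ satisfies $F(P)\leq KF(Q)$ for $0<P\leq Q$, where
\begin{equation}\label{K}
K:=\vartheta\left(\frac{1+\rho}{\vartheta+\rho}\right)^{m+1}=\max_{0\leq c\leq1}c^m\big(1+\rho(1-c)\big).
\end{equation}
If also $P\sN(P)P\leq\tau_0\,\sZ(P)P$ with $\tau_0:=m/(\rho-m+1)$, then $F(P)\leq F(Q)$.
\end{prop}

\begin{proof}
The function $T(\theta):=m\theta^2/(\rho-(m-1)\theta)$ increases from $\tau_0$ to $\rho$ on $[1,\vartheta]$. Let $\theta(\tau)$ be its inverse on $[\tau_0,\rho]$, and let $\theta(\tau):=1$ on $[0,\tau_0]$. Then $\tau\leq T(\theta(\tau))$, which can be written
\begin{equation}\label{theta}
\frac{m-1}{\rho}+\frac{m\,\theta(\tau)}{\rho\,\tau}\geq\frac1{\theta(\tau)}\qquad(0<\tau\leq\rho).
\end{equation}

Fix $u\neq0$ and consider the following functions of $P$:
$$
w:=Pu,\qquad a:=\sZ\,u'Pu,\qquad b:=w'\sN w,\qquad \tau:=b/a\in(0,\rho].
$$
We have $u'F(P)u=a+b$. Let a dot denote the derivative in the direction $hh'$, and put $\eta:=u'h$ and $y:=h'\sN w$. By the Cauchy--Schwarz inequality, $\vartheta\,h'\nabla\sZ\,h\geq h'\sN h\geq y^2/b$. Hence
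$$
\dot a=\sZ\eta^2+(u'Pu)\,h'\nabla\sZ\,h\geq\sZ\eta^2+\frac{m}{\rho\tau}\,\frac{y^2}{\sZ},\qquad
\dot b\geq2\eta y+\frac{m-1}{\rho}\,\frac{y^2}{\sZ}.
$$
With $\theta=\theta(\tau)$, inequality (\ref{theta}) now gives
$$
\dot b+\theta\dot a\geq\theta\sZ\eta^2+2\eta y+\frac{y^2}{\theta\sZ}\geq0 .
$$
Define
$$
V(P):=a\,\exp\int_0^\tau\frac{dx}{x+\theta(x)},\qquad\mbox{so that}\qquad\frac{\dot V}{V}=\frac{\dot b+\theta\dot a}{b+\theta a}\geq0 .
$$
As $Q-P$ is a sum of matrices $hh'$, integration along the segment from $P$ to $Q$ gives $V(P)\leq V(Q)$.

The ratio
$$
\frac{a+b}{V}=\exp\int_0^\tau\left(\frac1{x+1}-\frac1{x+\theta(x)}\right)dx
$$
equals $1$ for $\tau\leq\tau_0$ and is non decreasing in $\tau$. To find its value at $\tau=\rho$ we substitute $x=T(\theta)$:
$$
\int_{\tau_0}^\rho\frac{dx}{x+\theta(x)}=\log\frac{\rho+\vartheta}{\tau_0+1}-\int_1^\vartheta\frac{d\theta}{T(\theta)+\theta},
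\qquad\frac1{T(\theta)+\theta}=\frac1\theta-\frac m{\theta+\rho}.
$$
That value is therefore $K$. We conclude that
$$
u'F(P)u\leq KV(P)\leq KV(Q)\leq K\,u'F(Q)u ,
$$
and that $K$ can be replaced by $1$ when $\tau\leq\tau_0$ at $P$. The maximum in (\ref{K}) is attained at $c=(1+\rho)/(\vartheta+\rho)$.
\end{proof}

\subsection{Comparisons with existing literature}

Formulae and algorithms for Wishart matrix moments are given by Letac and Massam~\cite{letac}, Bishop and Del Moral~\cite{bdm}, Bishop, Del Moral and Niclas~\cite{bdn}, and Hillier and Kan~\cite{hillier}. We know of no earlier Loewner comparison of $C_n(P)$ with $C_n(Q)$ for $n\geq3$ and general $P\leq Q$.

For scalar functionals, monotonicity in the covariance is classical and goes back at least to Anderson~\cite{anderson}. In our setting (\ref{martingale}) shows that $\EE\tr f(\Xa-P)$ increases with $P$ for every convex $f$. Tropp~\cite{tropp} gives recent Gaussian comparisons for trace functions of positive random matrices. Trace inequalities do not detect the failure found in theorem~\ref{theo-real}: for real vectors $\tr C_4(P)$ is monotone, while $C_4(P)$ is not.

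The proof of theorem~\ref{theo-complex} uses two known ideas. Young projectors produce positive equivariant maps, as shown by Huber~\cite{huber}; see also~\cite{huber-maassen}. Traces of powers of Gaussian matrices can be expanded in hook Schur functions, as in Hanlon, Stanley and Stembridge~\cite{hss}. What we add is that, for centered rank one matrices, all the hook coefficients are non negative. This was suggested by the alternating signs of the eigenvalues of the derangement graph~\cite{ku-wales}, although the proof does not use that result.

Theorem~\ref{theo-real} concerns one degree of freedom, and no constant works for all real Wishart matrices at once. To see this, let $\Ha_N:=N^{-1/2}\sum_{i\leq N}(\Xa_i-P)$ with independent copies $\Xa_i$ of $\Xa$. By~\cite[Section 1.2]{bdn},
$$
\lim_{N\to\infty}\EE[\Ha_N^4]=5P^4+3\tr(P)P^3+\big[\tr(P^2)+\tr(P)^2\big]P^2+\big[\tr(P^3)+\tr(P)\tr(P^2)\big]P .
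$$
Replace $P$ by $P\oplus q^{-1/2}I_q$, divide by $q$ and let $q\to\infty$. The upper left block tends to $P^2$. A constant $\kappa$ valid for the fourth moment, for all $N$ and $r$, would thus give $P^2\leq\kappa Q^2$ whenever $0\leq P\leq Q$. This fails for the pair (\ref{pair}) below, with $c=1/2$ and $\delta$ small. We do not determine the best constants for a fixed $N\geq2$.

\section{Real matrix moments}\label{sec-real}

We shall verify (\ref{hyp}) for the decomposition (\ref{decomposition}), with
$$
\vartheta=\vartheta_m:=2-\frac1m,\qquad\rho=2m-1,\qquad\tau_0=1 .
$$
All three inequalities are proved one monomial at a time.

\subsection{Some coefficient estimates}

The three lemmas of this subsection are proved in the appendix.

\begin{lem}\label{lem-N}
If $|k|=m\geq1$ and $k_i\geq1$, then $Z[k]>0$ and
\begin{equation}\label{N-bounds}
\max\left(1,\ \vartheta_m-\frac1{mk_i}\right)Z[k]\leq N_i[k-e_i]\leq\vartheta_m\,Z[k].
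\end{equation}
If moreover $m\geq2$, then
\begin{equation}\label{Psi-bounds}
k_i\,Z[k-e_i]\leq\Psi[k]\leq Z[k]/m .
\end{equation}
\end{lem}

Here is a first consequence. Let $|k|=m-1$, $k_0=0$ and $i\neq0$. Applying (\ref{I1}) with the spare index $0$, and then with the index $i$, we get
$$
Z[k+e_i]=\Psi[k+e_i+e_0]=Z[k+e_0]+k_i\,N_i[k+e_0-e_i].
$$
Hence (\ref{N-bounds}) yields
\begin{equation}\label{ratio}
1+\vartheta_mk_i-\frac{1_{k_i>0}}{m}\leq\frac{Z[k+e_i]}{Z[k+e_0]}\leq1+\vartheta_mk_i .
\end{equation}

\begin{lem}\label{lem-nu}
For $i\neq j$ we have $2\,\partial_jN_i-N_i\preceq\nu_{ij}\preceq2\,\partial_jN_i$.
\end{lem}

Now fix $m\geq2$ and $k\in\NN^r$ with $|k|=m-2$. For $1\leq i,j\leq r$ set
$$
\psi_{ij}:=N_i[k+e_j],\qquad\zeta_{ij}:=\vartheta_m\,Z[k+e_i+e_j],\qquad\varphi_{ij}:=\nu_{ij}[k]\quad(i\neq j).
$$
The arrays $\zeta$ and $\varphi$ are symmetric, but $\psi$ need not be. The two lemmas give
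\begin{equation}\label{easy}
0<\psi_{ij}\leq\zeta_{ij}\quad\mbox{for all $i,j$},\qquad\varphi_{ij}\leq2\min(\psi_{ij},\psi_{ji})\quad\mbox{for $i\neq j$}.
\end{equation}

\begin{lem}\label{lem-local}
For $j\neq i$ and $l\neq i$, where $j=l$ is allowed, we have
\begin{align}
\zeta_{ij}\,\zeta_{il}&\leq\psi_{ii}\,\psi_{jl},\label{product}\\
\sqrt{\psi_{ii}\psi_{jj}}&\leq\varphi_{ij}+\sqrt{\psi_{ij}\psi_{ji}}.\label{same-sign}
\end{align}
\end{lem}

\subsection{A differential inequality}

\begin{prop}\label{prop-riccati}
For $m\geq1$, $P>0$ and $h,w\in\RR^r$, the maps in (\ref{decomposition}) satisfy
$$
w'\,d\sN(hh')\,w\geq\frac{m-1}{2m-1}\,\frac{(h'\sN w)^2}{\sZ}.
$$
\end{prop}

\begin{proof}
For $m=1$ we have $\sN=I$ and both sides vanish. Let $m\geq2$, take $P$ diagonal, and put $a_i:=w_ih_i$. We first show that for each $k$ with $|k|=m-2$, and each $\pi\in[0,\infty)^r$,
$$
\Qa_k:=\sum_{i\neq j}\varphi_{ij}a_ia_j+\sum_{i,j}\psi_{ij}w_i^2h_j^2+2\sum_{i,j}\psi_{ij}a_i\pi_j+\sum_{i,j}\zeta_{ij}\pi_i\pi_j\geq0 .
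$$

Write $a_i=y_i-x_i$ with $x_i,y_i\geq0$ and $x_iy_i=0$, and set $\alpha_i:=\sqrt{\psi_{ii}}$. An unordered pair $\{i,j\}$ of distinct indices contributes to the first two sums at least
$$
2\varphi_{ij}\,a_ia_j+2\sqrt{\psi_{ij}\psi_{ji}}\;|a_ia_j| .
$$
If $a_ia_j\geq0$, this is at least $2\alpha_i\alpha_ja_ia_j$ by (\ref{same-sign}). If $a_i<0<a_j$, it is at least $-2\psi_{ji}x_iy_j$ by (\ref{easy}). Therefore
$$
\Qa_k\geq\Big(\sum_i\alpha_ix_i\Big)^2-2\sum_ix_iL_i+S,
$$
where
$$
L_i:=\sum_j\psi_{ji}y_j+\sum_l\psi_{il}\pi_l,\qquad
S:=\Big(\sum_j\alpha_jy_j\Big)^2+2\sum_{j,l}\psi_{jl}y_j\pi_l+\sum_{j,l}\zeta_{jl}\pi_j\pi_l .
$$

Suppose that $x_i>0$, so that $y_i=0$. We claim that $L_i^2\leq\psi_{ii}S$. All variables are non negative, so it is enough to compare coefficients.
\begin{itemize}
\item For $y_jy_l$ with $j,l\neq i$ we need $\psi_{ji}\psi_{li}\leq\psi_{ii}\alpha_j\alpha_l$. This holds because $\psi_{ji}\leq\zeta_{ij}\leq\alpha_i\alpha_j$, by (\ref{easy}) and the case $l=j$ of (\ref{product}).
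\item For $y_j\pi_l$ with $j\neq i$ we need $\psi_{ji}\psi_{il}\leq\psi_{ii}\psi_{jl}$. This is an equality if $l=i$. Otherwise it follows from (\ref{easy}) and (\ref{product}).
\item For $\pi_j\pi_l$ we need $\psi_{ij}\psi_{il}\leq\psi_{ii}\zeta_{jl}$. This follows from (\ref{easy}) if $i\in\{j,l\}$. Otherwise it follows from (\ref{easy}) and (\ref{product}).
\end{itemize}
Thus $x_iL_i\leq\alpha_ix_i\sqrt S$ for every $i$, and $\Qa_k\geq\big(\sum_i\alpha_ix_i-\sqrt S\big)^2\geq0$.

Now take $\pi=tp$ with $t\geq0$, multiply $\Qa_k$ by $\prod_ip_i^{k_i}/k_i!$ and sum over $k$. By (\ref{derivative}) and Euler's identity for homogeneous polynomials,
$$
w'\,d\sN(hh')\,w+2t\,(m-1)\,h'\sN w+t^2\,(2m-1)(m-1)\,\sZ\geq0 .
$$
Replacing $h$ by $-h$ extends this to all real $t$. Minimizing over $t$ gives the result.
\end{proof}

\subsection{Proof of theorem~\ref{theo-real}}\label{sec-proof}

\emph{The inequality (\ref{main}).} By continuity we may assume $P>0$. Lemma~\ref{lem-N} shows that $\sZ>0$ and $0<\sN\leq\vartheta_m\nabla\sZ$. In particular $C_n(P)\geq0$. Since $Z^{(m)}$ has non negative coefficients, we have $p_i\partial_iZ^{(m)}\leq mZ^{(m)}$, and so $P\sN P\leq\rho\,\sZ P$. Together with proposition~\ref{prop-riccati}, this proves (\ref{hyp}). For $\vartheta=\vartheta_m$ the constant (\ref{K}) is $\kappa_n$.

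\medskip\noindent
\emph{The sequence $\kappa_n$.} Putting $c=1-x/m$ in (\ref{K}) gives
$$
\kappa_n=\max_{0\leq x\leq m}\left(1-\frac xm\right)^m(1+\vartheta_mx).
$$
Both factors increase with $m$. Hence $\kappa_n$ increases to $\max_{x\geq0}e^{-x}(1+2x)=2/\sqrt e$.

\medskip\noindent
\emph{Optimality.} We may take $r=2$, and pad with zeros for larger $r$. For $c\in[0,1]$ and $\delta>0$ let
\begin{equation}\label{pair}
Q:=\diag(1,\delta),\qquad P:=xx',\qquad x:=\left(\sqrt c,\ \sqrt{\delta(1-c)}\right)' .
\end{equation}
Then $P\leq Q$, because $x'Q^{-1}x=1$. Put $\mu_n:=\EE[(g^2-1)^n]$ for a standard normal variable $g$. We have $C_n(P)=\mu_n\Vert x\Vert^{2m}xx'$. So $C_n(P)\leq\kappa\,C_n(Q)$ holds if and only if
\begin{equation}\label{test}
\kappa\geq\mu_n\Vert x\Vert^{2m}\;x'\,C_n(Q)^{-1}x .
\end{equation}
As $\delta\to0$, formula (\ref{decomposition}) gives
$$
C_n(Q)=\diag\big(\mu_n+o(1),\ \delta\,(z+o(1))\big),\qquad z:=\sZ(\diag(1,0)).
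$$
In one variable $\Psi=\sum_{j\geq1}\mu_jp^j/j$, so (\ref{I3}) gives $z=\mu_m+\mu_{m-1}$. By Gaussian integration by parts,
$$
\mu_n=2m\,\EE\big[g^2(g^2-1)^{m-1}\big]=2mz=(1+\rho)z .
$$
The right side of (\ref{test}) therefore tends to $c^m(1+\rho(1-c))$. By (\ref{K}), its maximum over $c$ is $\kappa_n$.

\medskip\noindent
\emph{The inequality (\ref{main-rank}).} The case $P=0$ is clear. Otherwise the hypothesis forces $r\geq4m$, so it still holds after adding $\delta I$ to $P$ and $Q$. We may thus assume $P>0$. Let $G:=\partial_0Z^{(m)}|_{p_0=0}$, and regard $\sZ$ as a polynomial in $p$. By (\ref{ratio}), for every $l$,
$$
G\preceq\partial_l\sZ\preceq G+2p_l\,\partial_lG .
$$
The left inequality and Euler's identity give $\tr(P)\,G\leq m\sZ$ and $\tr(P)\,\partial_iG\leq(m-1)\,\partial_i\sZ$. The right inequality then gives
$$
\tr(P)\,\partial_i\sZ\leq m\sZ+2m\,p_i\,\partial_i\sZ .
$$
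Since $\tr(P)\geq4mp_i$, we obtain $2p_i\partial_i\sZ\leq\sZ$. Hence $P\sN P\leq\sZ P$, and the last assertion of proposition~\ref{prop-comparison} applies. \qed

\subsection{Uncentered moments}\label{sec-raw}

We prove proposition~\ref{prop-raw}. Let $g$ be a standard Gaussian vector and $L:=g'Pg$. In this subsection only, we set
$$
\sZ:=\EE[L^m],\qquad\sN:=2\nabla\sZ=2m\,\EE[L^{m-1}gg'].
$$
For diagonal $P$ the matrix $M_n(P)$ is diagonal, with entries
$$
p_i\,\EE[g_i^2L^m]=p_i\,\EE[L^m]+2m\,p_i^2\,\EE[g_i^2L^{m-1}].
$$
So $M_n(P)=\sZ P+P\sN P$, which is a form of the moment recursion in~\cite{bdm}. The first two conditions in (\ref{hyp}) hold with $\vartheta=2$ and $\rho=2m$. The third is trivial for $m=1$. For $m\geq2$ it follows from the Cauchy--Schwarz inequality:
$$
w'\,d\sN(hh')\,w=2m(m-1)\,\EE\big[L^{m-2}(g'h)^2(g'w)^2\big]\geq\frac{m-1}{2m}\,\frac{(h'\sN w)^2}{\sZ}.
$$
Here (\ref{K}) reads $K=2(1-1/(2n))^n$. Optimality follows from the pair (\ref{pair}) as in section~\ref{sec-proof}, because $\EE[g_1^{2n}]=(1+\rho)\,\EE[g_1^{2m}]$. \qed

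\section{Complex matrix moments}\label{sec-complex}

We prove theorem~\ref{theo-complex}. Let $P=\diag(p)$ and $X_i=\sqrt{p_i}\,g_i$, where the $|g_i|^2$ are now independent standard exponential variables. In this section we set
$$
B_i:=\frac1{1-\sigma p_i},\qquad D:=\prod_l\frac{1+p_l}{1-\sigma p_l},\qquad\Psi:=\La\left(\frac{D-1}s\right)-\sum_l\log(1+p_l).
$$
We have $1-sp_lA_l=A_l/B_l$, so that $\EE\big[X_i\overline{X}_je^{sX^*AX}\big]=1_{i=j}\,p_i\,(B_i/A_i)\,D$. We still have $\partial_iD=sA_iB_iD$. The proof of lemma~\ref{lem-series} therefore gives
\begin{equation}\label{complex-gradient}
C_n^{\CC}(P)=\diag\big(p_i\,\partial_i\Psi^{(n)}\big).
\end{equation}

Let $S_\lambda$ be the Schur polynomial of a partition $\lambda$. Two classical identities~\cite[Chapter I]{macdonald} read
$$
D=1+(1+\sigma)\sum_{a,b\geq0}\sigma^a\,S_{(a+1,1^b)}(p),\qquad\sum_lp_l^n=\sum_{a+b=n-1}(-1)^b\,S_{(a+1,1^b)}(p).
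$$
Since $1+\sigma=s$, they yield
\begin{equation}\label{hooks}
\Psi^{(n)}=\sum_{a+b=n-1}\left(d_a-\frac{(-1)^a}{n}\right)S_{(a+1,1^b)} .
\end{equation}
Every coefficient is non negative, because $d_a\geq1$ for even $a$ and $d_a\geq0$ for odd $a$.

Let $\Pi_\lambda$ be the orthogonal projection of $(\CC^r)^{\otimes n}$ onto the $\lambda$-isotypic component for the symmetric group, and let $f_\lambda$ be the dimension of the corresponding irreducible representation. By Schur--Weyl duality, $S_\lambda$ evaluated at the eigenvalues of any square matrix $T$ equals $\tr(\Pi_\lambda T^{\otimes n})/f_\lambda$. So (\ref{hooks}) gives
$$
\Psi^{(n)}(T)=\tr\big(\Pi\,T^{\otimes n}\big),
$$
where $\Pi\geq0$ is a linear combination of permutations of the tensor factors.

For a matrix $U$ let $\widehat U:=\sum_{j=1}^nI^{\otimes(j-1)}\otimes U\otimes I^{\otimes(n-j)}$. Take $T=(I+tU)P$ and differentiate at $t=0$. As $\Psi^{(n)}(T)$ is a polynomial in the traces of the powers of $T$, only the diagonal entries of $UP$ contribute on the left. By (\ref{complex-gradient}) we get
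$$
\tr\big(U\,C_n^{\CC}(P)\big)=\tr\big(\Pi\,\widehat U\,P^{\otimes n}\big).
$$
By unitary invariance this holds for every $P\geq0$.

Define $\Phi_n$ by requiring that $\tr(U\,\Phi_n(W))=\tr(\Pi\,\widehat U\,W)$ for all $U$. For $U=uu^*$, the operator $\widehat U$ is positive semidefinite and commutes with $\Pi$, so $\Pi\,\widehat U\geq0$. Hence $u^*\Phi_n(W)u\geq0$ whenever $W\geq0$, that is, $\Phi_n$ is positive. The inequalities of the theorem follow from $(P+H)^{\otimes n}\geq P^{\otimes n}+H^{\otimes n}$. \qed

\section*{Appendix}

We return to the series of the real case.

\subsection*{Proof of lemma~\ref{lem-N}}

For $|k|=m\geq1$, the identities (\ref{I1})--(\ref{I3}) and $(1+p_i)R_i=Z$ give
\begin{align}
\Psi[k+e_i]&=Z[k]+k_i\,N_i[k-e_i],\label{R1}\\
N_i[k-e_i]&=2Z[k]-\Psi[k]-R_i[k-e_i]&&(k_i\geq1),\label{R2}\\
Z[k]&=m\,\Psi[k]+\sum_lk_l(k_l-1)\,\Psi[k-e_l]&&(m\geq2),\label{R3}\\
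R_i[k]&=Z[k]-k_i\,R_i[k-e_i].\label{R4}
\end{align}
By (\ref{positive}) and (\ref{R4}) we have $0\preceq R_i\preceq Z$. The initial values are $Z[e_i]=N_i[0]=1$ and $\Psi[e_i]=0$. They settle the case $m=1$.

\medskip\noindent
\emph{The lower bound in (\ref{N-bounds}), and (\ref{Psi-bounds}).} We argue by induction on $m$. Let $m\geq2$ and $k_i\geq1$. By (\ref{R1}) at $k-e_i$ and the lower bound in degree $m-1$,
$$
\Psi[k]\geq k_i\,Z[k-e_i]>0 .
$$
The coefficients of $\Psi$ of degree $m-1$ are non negative, so (\ref{R3}) gives $Z[k]\geq m\Psi[k]>0$. This proves (\ref{Psi-bounds}), and also
\begin{equation}\label{R-small}
k_i\,R_i[k-e_i]\leq\Psi[k]\leq Z[k]/m .
\end{equation}
Inserting (\ref{R-small}) in (\ref{R2}) gives $N_i[k-e_i]\geq(\vartheta_m-1/(mk_i))Z[k]$. This factor is at least $2-2/m\geq1$, which completes the induction. From (\ref{R2}) we also record the crude bound $N_i[k-e_i]\leq2Z[k]$.

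\medskip\noindent
\emph{The upper bound in (\ref{N-bounds}).} Let $m\geq2$. By (\ref{R2}) and (\ref{R3}) we must show that
$$
R_i[k-e_i]\geq\sum_l\frac{k_l}{m}\,(k_l-1)\,\Psi[k-e_l].
$$
The weights $k_l/m$ sum to one, so it suffices to prove that
\begin{equation}\label{R-large}
R_i[k-e_i]\geq(k_l-1)\,\Psi[k-e_l]\qquad\mbox{whenever $k_l\geq2$.}
\end{equation}
By (\ref{I3}), (\ref{dPsi}) and (\ref{positive}),
$$
R_i=1+p_i\,\partial_i\Psi+\sum_{j\neq i}p_j\,\La(B_jA_iD)\succeq p_i\,\partial_i\Psi .
$$
This gives (\ref{R-large}) for $l=i$.

For $l\neq i$ put $v:=k-e_i-e_l$ and $q:=|v|=m-2$. Then $1\leq v_l\leq q$ and $v_i\leq q-1$. By (\ref{R4}) and (\ref{R-small}) in degree $q+1$, we have $R_i[v+e_l]\geq q\,\Psi[v+e_l]$. By (\ref{R1}) and the lower bound in degree $q$, we have $\Psi[v+e_l]\geq\big(1+(2-2/q)v_l\big)Z[v]$. Hence
$$
R_i[k-e_i]=R_i[v+e_l]\geq\big(q+(2q-2)v_l\big)Z[v]\geq v_l\,(2q-1)\,Z[v].
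$$
On the other hand, (\ref{R1}) and the crude bound give
$$
\Psi[k-e_l]=\Psi[v+e_i]\leq(1+2v_i)\,Z[v]\leq(2q-1)\,Z[v].
$$
Since $v_l=k_l-1$, inequality (\ref{R-large}) follows. \qed

\subsection*{Proof of lemma~\ref{lem-nu}}

We have $A_i-A_j=-(p_i-p_j)A_iA_j$ and $B_i-B_j=\xi(p_i-p_j)B_iB_j$. Together with $2\,\partial_jD=(A_j+\xi B_j)D$, this gives
\begin{align*}
\nu_{ij}&=\La\big((\xi^2A_iB_iB_j-\xi A_iA_jB_j+A_iA_j)D\big)-A_iA_j,\\
2\,\partial_jN_i&=\La\big(A_i(\xi B_i-1)(A_j+\xi B_j)D\big).
\end{align*}
We subtract, using $\xi B_j(1-A_j)=A_j(B_j-1)$, and obtain
\begin{equation}\label{Delta}
\Delta:=2\,\partial_jN_i-\nu_{ij}=A_iA_j\Big(1+\La\big((\xi B_i-B_j-1)D\big)\Big)=A_jN_i-\La(B_jA_iA_jD).
\end{equation}

Next we apply (\ref{ibp}) to $\xi B_iD$. Its value at $s=0$ is $-A_i$, and its derivative in $s$ is $\big(2B_i^2+B_i\sum_l(B_l-1)\big)D$. Therefore
$$
\Delta=p_iA_i^2A_j+\La(\Gamma A_iA_jD),\qquad
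\Gamma:=2(B_i^2-1)+(B_i-1)(B_j-1)+B_i\sum_{l\neq j}(B_l-1).
$$
Every term of $\Gamma$ is $\sigma$-positive, and the term $l=i$ equals $\xi p_iB_i^2$. So $\Gamma-\xi p_i(1-p_i)^{-2}$ is $\sigma$-positive. The Taylor coefficients of $(1-2x)^{-1/2}$ are at least $1$, so the product formula for $D$ shows that $A_iA_jD-(1-\sigma p_j)^{-1}$ is $\sigma$-positive too. Finally $\La(\xi\sigma^a)=d_a+2d_{a+1}\geq1$ for all $a\geq0$. It follows that
$$
\Delta\succeq p_i\left(\frac1{(1+p_i)^2(1+p_j)}+\frac1{(1-p_i)^2(1-p_j)}\right)\succeq0 .
$$
This is the upper bound on $\nu_{ij}$.

By (\ref{Delta}) and (\ref{positive}) we now have $0\preceq\Delta\preceq A_jN_i$. Hence $A_jN_i=N_i-p_jA_jN_i\preceq N_i$. So $\Delta\preceq N_i$, which is the lower bound. \qed

\subsection*{Proof of lemma~\ref{lem-local}}

Put $\varepsilon:=1/(2m-1)\leq1/3$, so that $1/\vartheta_m=(1+\varepsilon)/2$ and $\varepsilon\vartheta_m=1/m$. Set
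$$
\lambda_i:=k_i+\frac{1+\varepsilon}2,\qquad\lambda_i^-:=\lambda_i-\varepsilon\,1_{k_i>0},\qquad\omega_j:=\vartheta_m^2\,Z[k+e_j+e_0].
$$
Applying (\ref{ratio}) to the multi-indices $k+e_j$ and $k+e_i$ gives
\begin{equation}\label{zeta}
\lambda_i^-\omega_j\leq\zeta_{ij}\leq\lambda_i\omega_j\quad(i\neq j),\qquad
(\lambda_i+1-\varepsilon)\,\omega_i\leq\zeta_{ii}\leq(\lambda_i+1)\,\omega_i .
\end{equation}
In particular $\zeta_{ij}\geq\lambda_i^-\omega_j$ also holds for $i=j$. By (\ref{N-bounds}), for all $i,j$,
\begin{equation}\label{psi}
\psi_{ij}\geq\left(1-\frac{\varepsilon}{k_i+1+1_{i=j}}\right)\zeta_{ij}.
\end{equation}

\medskip\noindent
\emph{Proof of (\ref{product}).} We combine (\ref{psi}) with the four bounds
$$
\zeta_{ij}\leq\lambda_j\omega_i,\qquad\zeta_{il}\leq\lambda_i\omega_l,\qquad\zeta_{ii}\geq(\lambda_i+1-\varepsilon)\omega_i,\qquad\zeta_{jl}\geq\lambda_j^-\omega_l .
$$
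Since $\lambda_i+1-\varepsilon\leq k_i+2$, we obtain
$$
\frac{\psi_{ii}\psi_{jl}}{\zeta_{ij}\zeta_{il}}\geq\left(1+\frac{1-2\varepsilon}{\lambda_i}\right)\left(1-\frac{\varepsilon}{k_j+1}\right)\frac{\lambda_j^-}{\lambda_j}.
$$

Suppose that $k_j=0$. The last two factors then have product $1-\varepsilon$. From $k_i\leq m-2$ we get $\lambda_i\leq(1-\varepsilon)^2/(2\varepsilon)$, and we also have $1-2\varepsilon\geq(1-\varepsilon)/2$. So the first factor is at least $1/(1-\varepsilon)$, as required.

Suppose that $k_j\geq1$. Then $\lambda_j\geq3/2$ and $\lambda_i\leq m-2\leq(1-2\varepsilon)/(2\varepsilon)$. So the right side is at least
$$
(1+2\varepsilon)\left(1-\frac\varepsilon2\right)\left(1-\frac{2\varepsilon}3\right)\geq(1+2\varepsilon)\left(1-\frac{7\varepsilon}6\right)=1+\frac{\varepsilon\,(5-14\varepsilon)}{6}\geq1 .
$$

\medskip\noindent
\emph{Proof of (\ref{same-sign}).} Suppose that $k_i=k_j=0$. Exchanging $p_i$ and $p_j$ shows that $\psi_{ii}=\psi_{jj}$ and $\psi_{ij}=\psi_{ji}$. Evaluating $N_i-N_j=(p_i-p_j)\nu_{ij}$ at the multi-index $k+e_i$ gives $\psi_{ii}-\psi_{ji}=\varphi_{ij}$. So (\ref{same-sign}) is an equality.

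Otherwise we may assume by symmetry that $k_j\geq1$. Then $m\geq3$ and $\varepsilon\leq1/5$. By lemma~\ref{lem-N},
$$
N_i[k]\leq2Z[k+e_i]\leq\Psi[k+e_i+e_j]\leq\frac{Z[k+e_i+e_j]}{m}=\varepsilon\,\zeta_{ij}.
$$
Lemma~\ref{lem-nu} and (\ref{psi}) then give
$$
\varphi_{ij}+\sqrt{\psi_{ij}\psi_{ji}}\geq\left(2-3\varepsilon+\sqrt{(1-\varepsilon)(1-\varepsilon/2)}\right)\zeta_{ij}\geq(1.4+0.84)\,\zeta_{ij}>\sqrt5\;\zeta_{ij}.
$$
The quotient $(\lambda_i+1)/\lambda_i^-$ equals $(3+\varepsilon)/(1+\varepsilon)$ when $k_i=0$. When $k_i\geq1$ it is at most the smaller number $(5+\varepsilon)/(3-\varepsilon)$. So (\ref{easy}) and (\ref{zeta}) give
$$
\frac{\psi_{ii}\psi_{jj}}{\zeta_{ij}^2}\leq\frac{\lambda_i+1}{\lambda_i^-}\cdot\frac{\lambda_j+1}{\lambda_j^-}\leq\frac{(3+\varepsilon)(5+\varepsilon)}{(1+\varepsilon)(3-\varepsilon)}\leq5 ,
$$
where the last step is equivalent to $\varepsilon\leq1/3$. The last two displays prove (\ref{same-sign}). \qed

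\begin{thebibliography}{99}

\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.

\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{bdm} A.~N. Bishop and P.~Del Moral. Matrix product moments in normal variables. arXiv preprint, March 2017.

\bibitem{bdn} A.~N. Bishop, P.~Del Moral and A.~Niclas. An introduction to Wishart matrix moments. \emph{Found. Trends Mach. Learn.} 11 (2018), 97--218.

\bibitem{hss} P.~J. Hanlon, R.~P. Stanley and J.~R. Stembridge. Some combinatorial aspects of the spectra of normally distributed random matrices. \emph{Contemp. Math.} 138 (1992), 151--174.

\bibitem{hillier} G.~Hillier and R.~Kan. On the expectations of equivariant matrix-valued functions of Wishart and inverse Wishart matrices. \emph{Scand. J. Statist.} 51 (2024).

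\bibitem{huber} F.~Huber. Positive maps and trace polynomials from the symmetric group. \emph{J. Math. Phys.} 62 (2021), 022203.

\bibitem{huber-maassen} F.~Huber and H.~Maassen. Matrix forms of immanant inequalities. arXiv:2103.04317 (2021).

\bibitem{ku-wales} C.~Y. Ku and D.~B. Wales. Eigenvalues of the derangement graph. \emph{J. Combin. Theory Ser. A} 117 (2010), 289--312.

\bibitem{letac} G.~Letac and H.~Massam. All invariant moments of the Wishart distribution. \emph{Scand. J. Statist.} 31 (2004), 295--318.

\bibitem{macdonald} I.~G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}, second edition. Oxford University Press, 1995.

\bibitem{osekowski} A.~Osekowski. \emph{Sharp Martingale and Semimartingale Inequalities}. Birkh\"auser, 2012.

\bibitem{tropp} J.~A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. \emph{Comm. Amer. Math. Soc.} 6 (2026), 844--895.

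\end{thebibliography}

\end{document}
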